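# Random Step Sizes Turn Self-Induced Momentum into Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated server that fills in for absent clients with their last reported gradients gives the global model an implicit momentum. We determine how much acceleration this momentum can deliver. Suppose that $N$ of $K$ clients are selected per round, the local losses are smooth and convex, and the condition number is $\kappa$. With an explicit random sequence of step sizes and no other change, Federated SGD converges in $\tilde O(K/N+\kappa/N+\kappa\sqrt{N/K})$ rounds, plus the usual statistical term. For $K\ge\kappa$, a suitable $N$ gives $\tilde O(\kappa^{2/3})$ rounds with logarithmically many uploads per client. For large populations we prove a lower bound that matches up to logarithms and covers every random schedule whose steps stay within a constant factor of each other. In this class the exponent $2/3$ is optimal, and selecting more than a $\kappa^{-2/3}$ fraction of the clients makes worst-case convergence slower.

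## 1. Introduction

In federated learning (FL), a server trains a model on data held by $K$ clients, of whom only $N$ can be reached in one round [1]. A common remedy is to store each client's latest gradient and reuse it until a new one arrives [2, 3]. Under uniform selection this is the mini-batch form of the stochastic average gradient (SAG) method [4]. Yang, Liu, Fu, Quek and Poor [5], in the spirit of [6], observed that such reuse acts in expectation as heavy-ball momentum with coefficient $1-N/K$. Their convergence bound worsens as this coefficient grows, so they recommend selecting more clients. The analyses of SAG in [4, 7, 8] also extract no speed from the momentum. On $L$-smooth problems they use steps of size $O(1/L)$, and so cannot certify fewer than order $\kappa$ rounds. Doing better faces a real obstacle. The heavy-ball method accelerates on quadratics [9, 10], but with fixed parameters it does not accelerate on general smooth strongly convex functions [11]. Accelerated variance-reduced methods [12, 13, 14] therefore add explicit momentum and auxiliary iterates.

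Step-size schedules offer another route. With full participation the algorithm is gradient descent, for which silver steps give about $\kappa^{0.786}$ iterations [15] and random steps give full acceleration on separable functions [16]. The closest result, quoted here from memory, is due to He and Zhang [17]. They obtain an $O(T^{-3/2})$ convex rate, the counterpart of $\kappa^{2/3}$, for the heavy-ball method with exact gradients and randomized schedules for both parameters. The underlying idea of evaluating a gradient at a random point of a segment also appears in [18, 19], and we use it too. In FL, however, the averaging coefficient is fixed by the bandwidth, and the heavy-ball recursion holds only up to a noise that the trajectory itself generates.

In this paper we show that randomizing the learning rate alone raises the admissible step from order $1/L$ to order $\min\{N,\sqrt{K/N}\}/L$. We then show that, for large populations, no randomization with comparable steps improves the resulting rate by more than logarithmic factors. The lower bound also applies to the plain heavy-ball method, where it is a randomized counterpart of [11].

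## 2. System Model

The server and the clients seek a minimizer $w^*$, assumed to exist, of
$$f(w)=\frac1K\sum_{k=1}^K f_k(w),\qquad w\in\mathbb R^d .$$
Unequal client weights can be absorbed into the $f_k$. We write $f^*=f(w^*)$, $p=N/K$ and $\beta=1-p$. A selected client averages $H$ fresh, independent, unbiased gradient samples, each of variance at most $\sigma^2$.

> **Algorithm 1: Federated SGD [5], with step sizes $\eta_t$**
>
> Initialize $w^0$ and the cached gradients $g_k^{-1}$, for example to zero. For $t=0,1,\dots,T-1$:
>
> 1. The server sends $w^t$ to a uniformly random set $S_t$ of $N$ clients.
> 2. Each $k\in S_t$ returns its estimate $g_k^t$ of $\nabla f_k(w^t)$. For $k\notin S_t$, set $g_k^t=g_k^{t-1}$.
> 3. The server sets $g^t=\frac1K\sum_k g_k^t$ and $w^{t+1}=w^t-\eta_t g^t$.

The only thing we design is the sequence $\eta_t$. Let $(\omega_j)_{j\in\mathbb Z}$ be independent and uniform on $[0,1]$, and independent of all selections and samples. Put
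$$u_t=\tfrac12\big(\omega_t+\mathbf 1\{\omega_{t-3}>\tfrac12\}\big),\qquad s_t=1+u_t-u_{t-3},\qquad \eta_t=\eta s_t. \tag{1}$$
Each $u_t$ is uniform on $[0,1]$. Since $|\mathbf 1\{\omega>\frac12\}-\omega|\le\frac12$, we have $s_t\in[\frac14,\frac74]$.

## 3. Analysis

We first show that schedule (1) nearly conserves the energy of the implicit heavy ball. We then derive the convergence rate and the matching lower bound. Throughout, $A\lesssim A'$ means $A\le CA'$ for a constant $C$, which is absolute unless stated otherwise.

### 3.1. Update Process of Global Parameters

Let $\mathcal F_t$ be generated by the whole sequence $(\omega_j)$ and by the selections and samples before round $t$. Set $v^t=-\eta g^t$ and $\alpha=p\eta$. Each cached gradient is refreshed with probability $p$, so
$$v^t=\beta v^{t-1}-\alpha\nabla f(w^t)+\zeta^t,\qquad w^{t+1}=w^t+s_tv^t,\qquad \mathbb E[\zeta^t\mid\mathcal F_t]=0. \tag{2}$$
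This is the self-induced momentum of [5], with its fluctuation $\zeta^t$ retained.

**Assumption 1.** *Every $\nabla f_k$ is $L$-Lipschitz.*

Put $h=\sqrt{\alpha L}$, and define the potential energy, kinetic energy, total energy and noise power by
$$\phi_t=\mathbb Ef(w^t)-f^*,\quad \psi_t=\frac{\mathbb E\|v^{t-1}\|^2}{2\alpha},\quad \mathcal E_t=\phi_t+\psi_t,\quad \nu_t=\frac{\mathbb E\|\zeta^t\|^2}{\alpha}.$$
For a scalar sequence $x_t$, write $\bar x_t=\sum_{j=t-10}^t x_j$.

Friction removes a fraction of order $p$ of the kinetic energy per round. The descent lemma bounds the relative energy error of a round by $O(h^2)$, and requiring $h^2\lesssim p$ is the familiar condition $\eta\lesssim1/L$. Schedule (1) reduces the error to $O(h^4)$.

**Lemma 1.** *Under Assumption 1 and (1), with $h\le1$, there are numbers $B_t$ with $|B_t|\lesssim h\bar{\mathcal E}_t$ such that, for $t\ge11$,*
$$\mathcal E_{t+1}+B_{t+1}\le \mathcal E_t+B_t-p\psi_t+C\epsilon_t,\qquad \epsilon_t=(h^4+hp)\bar{\mathcal E}_t+\bar\nu_t .$$

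*Proof.* Fix $t\ge 11$, and write $A\approx A'$ if $|\mathbb EA-\mathbb EA'|\lesssim\epsilon_t$. Let
$$W=\langle\nabla f(w^t),v^{t-1}\rangle-\tfrac\alpha2\|\nabla f(w^t)\|^2 .$$
Squaring (2) and using $\|\nabla f\|^2\le2L(f-f^*)$ gives
$$\psi_{t+1}\le(1-p)\psi_t-\mathbb EW+hp\,\mathcal E_t+\nu_t/2 .$$
It therefore suffices to find $B_t$ with
$$W\approx(\phi_{t+1}+B_{t+1})-(\phi_t+B_t). \tag{3}$$

*Step 1: the lines of the trajectory.* Let $U_j=j+u_{j-1}+u_{j-2}+u_{j-3}$, so that $s_j=U_{j+1}-U_j$. For $j\ge1$ define
$$X_j(\tau)=w^j+(\tau-U_j)v^{j-1},\quad G_j=f\circ X_j,\quad Q_j=\tfrac12\|\nabla f\circ X_j\|^2 .$$
Since also $X_j(\tau)=w^{j-1}+(\tau-U_{j-1})v^{j-1}$, the line $X_j$ is independent of $(\omega_i)_{i\ge j-1}$. The time $U_j$ depends only on $\omega_{j-6},\dots,\omega_{j-1}$. Consecutive lines satisfy
$$X_{j+1}(\tau)-X_j(\tau)=(\tau-U_j)\delta^j,\qquad \delta^j=-\alpha\nabla f(w^j)-pv^{j-1}+\zeta^j .$$

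Let $\Theta=\sum_{j=t-10}^t\big(f(w^j)-f^*+\|v^{j-1}\|^2/(2\alpha)\big)$, so that $\mathbb E\Theta=\bar{\mathcal E}_t$. For $t-10\le j\le t$ and $|\tau-t|\le10$,
$$\|\nabla f(X_j(\tau))\|\lesssim\sqrt{L\Theta},\qquad \|\nabla f(X_j(\tau))-\nabla f(w^j)\|\lesssim h\sqrt{L\Theta},$$
$$\|\delta^j\|\lesssim(h+p)\sqrt{\alpha\Theta}+\|\zeta^j\| .$$
For $j<t$ these give $\alpha|Q_{j+1}(\tau)-Q_j(\tau)|\lesssim h^3\sqrt{\Theta/\alpha}\,\|\delta^j\|$, which has expectation $O(\epsilon_t)$. With $Q=Q_{t-10}$ we obtain, also for random $\tau$,
$$\alpha Q_j(\tau)\approx\alpha Q(\tau). \tag{4}$$
The same holds after multiplication by a bounded random factor. Next, smoothness and polarization give
$$G_{j+1}(\tau)=G_j(\tau)+(\tau-U_j)\langle\nabla f(X_j(\tau)),\delta^j\rangle+O(L\|\delta^j\|^2),$$
$$\alpha\langle\nabla f(X_j(\tau)),\nabla f(w^j)\rangle=\alpha\big(Q_j(\tau)+Q_j(U_j)\big)+O(h^4\Theta).$$
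The part $pv^{j-1}$ of $\delta^j$ contributes $O(hp\Theta)$. If $\tau$ is a function of $(\omega_i)$, the term linear in $\zeta^j$ has mean zero. Put $b=t-5$. For such $\tau$ and $b\le j<t$, we conclude that
$$G_{j+1}(\tau)\approx G_j(\tau)-\alpha\Psi_j(\tau),\qquad \Psi_j(\tau)=(\tau-U_j)\big(Q(\tau)+Q(U_j)\big). \tag{5}$$

*Step 2: averaging.* Write $U_t=U^-+\omega_{t-1}/2$ and $J=G_t-G_b+\alpha\sum_{j=b}^{t-1}\Psi_j$. The function $J$ is locally Lipschitz, and $(J,U^-)$ is independent of $\omega_{t-1}$. Hence
$$\mathbb EJ'(U_t)=2\,\mathbb E\big[J(U^-+\tfrac12)-J(U^-)\big],$$
which is $O(\epsilon_t)$ by (5). As $W=G_t'(U_t)-\alpha Q_t(U_t)$,
$$W\approx G_b'(U_t)-\alpha\sum_{j=b}^{t-1}\Psi_j'(U_t)-\alpha Q(U_t).$$

Let $\varrho$ be the density of a sum of two independent uniforms on $[0,1]$, and put $P_t=\mathbb E\int\varrho(\tau-t)G_{t-5}(\tau)\,d\tau-f^*$. The variable $U_t-t$ is a sum of three independent uniforms and is independent of $G_b$. Integrating over one of them and applying (5) with $j=b$,
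$$\mathbb EG_b'(U_t)=\mathbb E\!\int\!\varrho(\tau-t)\big[G_b(\tau+1)-G_b(\tau)\big]d\tau\approx P_{t+1}-P_t+\alpha\!\int\!\varrho(\tau-t-1)\Psi_b(\tau)\,d\tau .$$
Thus $W\approx P_{t+1}-P_t+\alpha Z$, where
$$\begin{aligned}Z={}&\int\varrho(\tau-t-1)(\tau-U_b)Q(\tau)\,d\tau+(t+2-U_b)Q(U_b)\\&-\sum_{j=b}^{t-1}\big[Q(U_t)+Q(U_j)+(U_t-U_j)Q'(U_t)\big]-Q(U_t).\end{aligned}$$

*Step 3: the remainder telescopes.* The function $Q$ is independent of $(U_b,\dots,U_t)$. We claim that
$$\mathbb E[Z\mid Q]=\int a(\tau-t)Q(\tau)\,d\tau$$
for a fixed bounded kernel $a$, supported in $[-5,3]$, whose periodization $\sum_{n\in\mathbb Z}a(\cdot+n)$ vanishes almost everywhere. We use the identities
$$\sum_n\varrho(x+n)=1,\qquad \sum_n(x+n)\varrho(x+n)=1 .$$
Since $\mathbb EU_b=t-\frac72$, the kernel of the first term of $Z$ has periodization $\frac{11}2$.

For the other terms, split $(\omega_i)$ into three independent streams according to $i \bmod 3$. Let $Y$ be a bounded function of one stream. Given that stream, $U_j$ has density $\varrho(\cdot-Y')$, where $Y'$ is a function of the stream. So $YQ(U_j)$ has kernel $\mathbb E[Y\varrho(\cdot-Y')]$, with periodization $\mathbb EY$. Likewise $YQ'(U_j)$ has kernel $-\mathbb E[Y\varrho'(\cdot-Y')]$, with periodization $0$. Every remaining coefficient in $Z$ is a sum of such variables $Y$. The total periodization is therefore
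$$\tfrac{11}2+\tfrac{11}2-5\cdot2-1=0,$$
which proves the claim.

It follows that $A(\tau)=-\sum_{n\ge0}a(\tau-n)$ is bounded, is supported in $[-5,2]$, and satisfies $a(\tau)=A(\tau-1)-A(\tau)$. Define
$$B_t=P_t-\phi_t+\alpha\,\mathbb E\int A(\tau-t)Q_{t-10}(\tau)\,d\tau .$$
By (4) with $j=t-9$, relation (3) holds. Finally, $|G_b(\tau)-f(w^t)|\lesssim h\Theta$ and $\alpha Q(\tau)\lesssim h^2\Theta$, so $|B_t|\lesssim h\bar{\mathcal E}_t$. ∎

Lemma 1 uses no convexity. It shows that friction dominates the discretization error once $h^4\lesssim p$, that is, once $\eta L\lesssim\sqrt{K/N}$. It remains to control the noise $\nu_t$.

### 3.2. Convergence Analysis

**Assumption 2.** *Every $f_k$ is convex, and $f$ is $\mu$-strongly convex with $\mu\ge0$.*

When $\mu>0$ we write $\kappa=L/\mu$. No similarity between clients is assumed. Heterogeneity enters only through the size of the initial state,
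$$\Phi=\phi_0+\frac p\eta\|w^0-w^*\|^2+\frac\eta p\|g^{-1}\|^2+\frac\eta N\vartheta^2,\qquad \vartheta^2=\frac1K\sum_k\|g_k^{-1}-\nabla f_k(w^*)\|^2 .$$
We measure staleness in function value.

**Definition 1.** *Let $\ell_k^t$ be the tangent plane of $f_k$ at the last model sent to client $k$ up to round $t$, or at $w^*$ if there is none. Let $\ell^t=\frac1K\sum_k\ell_k^t$. The cache gap is $\gamma_t=\mathbb E[f(w^t)-\ell^{t-1}(w^t)]\ge0$.*

Note that $\ell^{-1}\equiv f^*$, so $\gamma_0=\phi_0$.

**Lemma 2.** *Under Assumptions 1 and 2 and (1), with $n_t=p\big(\beta^t\Phi+\eta\sigma^2/(NH)\big)$,*
$$\nu_t\le 4(\eta L/N)\,p\gamma_t+3n_t, \tag{6}$$
$$\gamma_{t+1}-\phi_{t+1}\le\gamma_t-\phi_t-p\gamma_t+6p\psi_{t+1}+2n_t. \tag{7}$$
*Moreover, there are numbers $r_t$ with $-4\psi_t\le r_t\le4\psi_t+\frac p\eta\mathbb E\|w^t-w^*\|^2$ and*
$$r_{t+1}\le r_t-\tfrac p4\phi_t+7p\psi_{t+1}. \tag{8}$$

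*Proof.* Let $e_k^t=g_k^t-\nabla\ell_k^t$, and let $e^t$ be the average over $k$. Each $e_k^{t-1}$ is either an initial error or a sampling error, so
$$\frac1K\sum_k\mathbb E\|e_k^{t-1}\|^2\le\beta^t\vartheta^2+\sigma^2/H.$$
For fixed vectors $x_k$, the variance of $\frac1K\sum_{k\in S_t}x_k$ is at most $\frac{p^2}{NK}\sum_k\|x_k\|^2$. Smooth convexity gives $\|\nabla f_k(w)-\nabla\ell_k^{t-1}\|^2\le2L(f_k-\ell_k^{t-1})(w)$. Therefore
$$\mathbb E\|\zeta^t\|^2\le\frac{\alpha^2}N\big(4L\gamma_t+2\beta^t\vartheta^2+3\sigma^2/H\big),$$
which implies (6).

Since $\mathbb E[e^t\mid\mathcal F_t]=\beta e^{t-1}$, the same variance bound gives
$$\mathbb E\|e^t\|^2\le\beta^2\,\mathbb E\|e^{t-1}\|^2+\frac{p^2}N\big(\beta^t\vartheta^2+2\sigma^2/H\big).$$
Unrolling from $e^{-1}=g^{-1}$ yields $\eta\,\mathbb E\|e^t\|^2\le2n_t$. We also have
$$\mathbb E\ell^t(w^t)=\mathbb E\ell^{t-1}(w^t)+p\gamma_t,$$
$$\ell^t(w^t)-\ell^t(w^{t+1})=\eta_t\langle g^t-e^t,g^t\rangle\le\tfrac78\eta\big(3\|g^t\|^2+\|e^t\|^2\big).$$
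As $\gamma_t-\phi_t=f^*-\mathbb E\ell^{t-1}(w^t)$ and $\eta\,\mathbb E\|g^t\|^2=2p\psi_{t+1}$, inequality (7) follows.

For (8), let $x^t=w^t-w^*$ and $b_t=p\sum_{j\ge0}\beta^js_{t+j}$. Then $b_t\in[\frac14,\frac74]$ is $\mathcal F_0$-measurable, and $b_t=ps_t+\beta b_{t+1}$. Define
$$r_t=\frac1{2\alpha}\mathbb E\big[p^2\|x^t\|^2+2p\beta b_t\langle x^t,v^{t-1}\rangle\big].$$
Young's inequality gives the two bounds on $r_t$. Substituting (2),
$$r_{t+1}=r_t-p\,\mathbb E\big[b_t\langle x^t,\nabla f(w^t)\rangle\big]+\frac1{2\alpha}\mathbb E\big[ps_t(ps_t+2\beta b_{t+1})\|v^t\|^2\big].$$
Convexity and $s_t(ps_t+2\beta b_{t+1})\le7$ give (8). ∎

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. Let Assumptions 1 and 2 hold, and run Algorithm 1 with schedule (1), where*
$$0<\eta\le\frac cL\min\Big\{N,\sqrt{K/N}\Big\}.$$
*Put $q=1-\min\{p,\eta\mu\}/720$. Then, for all $T\ge1$,*
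$$\phi_T+p\sum_{t=0}^{T-1}q^{T-1-t}\phi_t\le C\,\Xi_T,\qquad \Xi_T=q^T\Phi+\frac{p\eta\sigma^2}{NH}\sum_{t=0}^{T-1}q^t .$$

*Proof.* The step-size condition gives $h^4\le c^2p$, $h\le\sqrt c$ and $\eta L/N\le c$. Put $Y_t=\mathcal E_t+\gamma_t$ and
$$V_t=\mathcal E_t+B_t+\tfrac1{30}\big(r_t+\gamma_t-\phi_t-13p\psi_t\big).$$
By Lemmas 1 and 2, there is $\delta=O(\sqrt c)$ such that, for $t\ge11$,
$$V_{t+1}\le V_t-\tfrac p{120}Y_t+\delta p\bar Y_t+C\bar n_t,$$
$$\tfrac1{30}Y_t-\delta\bar Y_t\le V_t\le2Y_t+\delta\bar Y_t+\tfrac p{30\eta}\mathbb E\|w^t-w^*\|^2 .$$
Since $\mu\,\mathbb E\|w^t-w^*\|^2\le2\phi_t$, we have $(1-q)V_t\le\frac p{240}Y_t+\delta p\bar Y_t$. Hence
$$V_{t+1}\le qV_t-\tfrac p{240}Y_t+2\delta p\bar Y_t+C\bar n_t. \tag{9}$$

For the first rounds, (2), smoothness, (6) and (7) give $Y_{t+1}\lesssim Y_t+n_t$. Together with (8), this shows that $Y_t\lesssim\Xi_t$ for $t\le11$ and that $V_{11}\lesssim\Xi_{11}$.

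For $T>11$, unroll (9) from $t=11$. Each $Y_j$ occurs in at most eleven of the sums $\bar Y_t$, with weights within a factor $q^{-10}\le2$ of its own. For small $c$, the terms with $j\ge11$ are therefore absorbed. The forcing terms sum to $O(\Xi_T)$, because $q-\beta\ge p/2$. We obtain
$$\tfrac1{30}Y_T+\tfrac p{480}\sum_{t=11}^{T-1}q^{T-1-t}Y_t\le C\,\Xi_T+\delta\bar Y_T .$$
Since $\Xi_{T-i}\le2\Xi_T$ for $i\le10$, induction on $T$ gives $Y_T\lesssim\Xi_T$ when $c$ is small. The right-hand side is then $O(\Xi_T)$, and $\phi_t\le Y_t$ completes the proof. ∎

Theorem 1 has three consequences for $\mu>0$.

(*i*) Let $\bar w$ be the average of $w^0,\dots,w^{T-1}$ with weights proportional to $q^{-t}$. For $T\ge1/(1-q)$, convexity gives $\mathbb Ef(\bar w)-f^*\lesssim q^T\Phi+\eta\sigma^2/(NH)$. After tuning $\eta$, accuracy $\varepsilon$ takes
$$O\Big(\Big(\frac KN+\frac\kappa N+\kappa\sqrt{\frac NK}+\frac{\sigma^2}{\mu NH\varepsilon}\Big)\log\Big(2+\frac\Phi\varepsilon\Big)\Big) \tag{10}$$
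rounds. When $\sigma=0$, the same holds for the last iterate.

(*ii*) The speedup in $N$ is linear up to $N=K^{1/3}$, even when $f$ is no smoother than the individual $f_k$.

(*iii*) If $\sigma=0$ and $K\ge\kappa$, the choice $N=\lceil K\kappa^{-2/3}\rceil$ gives $O(\kappa^{2/3}\log(\Phi/\varepsilon))$ rounds. Each client then uploads $O(\log(\Phi/\varepsilon))$ gradients on average. The exponent is smaller than that of silver steps with full participation [15].

### 3.3. Limits of the Self-Induced Momentum

The third term of (10) grows with $N$. We now show that this is a property of the algorithm.

The hard function is a quadratic plus a random ripple of unit wavelength. Iterates that are more than a wavelength apart see nearly independent ripple gradients. The cache averages about $1/p$ of them, which leaves a step of length about $\eta L\sqrt p$. If this exceeds the wavelength, the motion sustains itself. The main difficulty is to show that no schedule can steer the iterates back to earlier positions. The next lemma does this. Its last step is the classical fractional-moment bound familiar from localization theory [20].

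**Lemma 3.** *Let $\Gamma\ge1$ and $0<h\le2$, and let $l_j$ and $m_j/h^2$ lie in $[1/\Gamma,\Gamma]$. Define polynomials in $z$ by $y_0=0$, $v_0=1$ and*
$$y_{j+1}=y_j+l_jv_j,\qquad v_{j+1}=v_j-zm_{j+1}y_{j+1}. \tag{11}$$
*Let $I=[\frac14,\frac34]$. Then $\int_I(y_n-y_s)^2\,dz\ge c(\Gamma)>0$ for all $0\le s<n$.*

*Proof.* Constants here may depend on $\Gamma$. Let $\Omega=\{\frac14<|z|<\frac34\}\setminus I$ and $z_0=-\frac12$. Write $\theta(z)=\operatorname{Re}\sqrt{-z}$ and $[j]=\min\{j,\lceil1/h\rceil\}$. Let $\mathfrak m$ be the harmonic measure of $\Omega$ at $z_0$. The logarithm maps $\Omega$ onto a rectangle, so $\mathfrak m$ has bounded density and $\mathfrak m(I)>0$.

*Step 1: an energy identity.* Take any nonzero solution of (11), with arbitrary initial data and $z\in\overline\Omega\setminus I$. Put $R_j=|v_j|+h|y_j|$ and $R^*=\max_{j\le n}R_j$. One step, forward or backward, multiplies $R_j$ by at most $(1+\Gamma h)^2$. So $R_j$ changes by a bounded factor over $\lceil1/h\rceil$ steps. Summation by parts gives
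$$v_n\overline{y_n}-v_0\overline{y_0}=A_1-zA_2,\qquad A_1=\sum_{j<n}l_j|v_j|^2,\quad A_2=\sum_{j<n}m_{j+1}|y_{j+1}|^2 .$$
Dividing by $\sqrt{-z}$ and taking real parts shows that $|A_1-zA_2|\gtrsim\theta(A_1+A_2)$. Hence
$$v_n\overline{y_n}-v_0\overline{y_0}\notin(-\infty,0],\qquad |v_n\overline{y_n}-v_0\overline{y_0}|\gtrsim\theta\,[n]\,(R^*)^2. \tag{12}$$

*Step 2: comparison with $v_n$.* For the solution in the statement, $|y_n-y_s|\lesssim[n-s]R^*$. In particular $|y_n|\lesssim[n]R^*$, so (12) gives $|v_n|\gtrsim\theta R^*$. The rational function
$$F=\frac{y_n-y_s}{[n-s]\,v_n}$$
thus has no poles in $\Omega$ and satisfies $|F|\lesssim1/\theta$.

At $z_0$ all $v_j$ are positive, and the bound just proved, applied with $j$ in place of $n$, gives $v_j\gtrsim R_j$. Therefore $v_j\gtrsim v_n$ for the last $[n-s]$ indices $j<n$, and $F(z_0)\gtrsim1$.

By subharmonicity, $\log|F(z_0)|\le\int\log|F|\,d\mathfrak m$. Poles on $I$ cause only integrable logarithmic singularities. Since $\log(1/\theta)$ is integrable over the two boundary circles and $[n-s]\ge1$,
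$$\int_I\log|y_n-y_s|\,d\mathfrak m\ge\int_I\log|v_n|\,d\mathfrak m-C. \tag{13}$$

*Step 3: $v_n$ is not small on average.* Let $(\tilde y,\tilde v)$ solve (11) with $\tilde y_0=1$ and $\tilde v_0=0$. The Wronskian $v_j\tilde y_j-\tilde v_jy_j$ equals $1$, so
$$v_n^{-2}=M_1(M_2-M_3),\qquad M_1=\frac{y_n}{[n]v_n},\quad M_2=\frac{[n]\tilde y_n}{y_n},\quad M_3=\frac{[n]\tilde v_n}{v_n}.$$
Each $M_i$ avoids $(-\infty,0]$ on $\Omega$ and satisfies $|M_i(z_0)|\lesssim1$. For $M_1$ this follows from (12) and Step 2. For $i=2,3$, apply (12) to the solution $\tilde y-(M_i/[n])y$. Its boundary term at $n$ vanishes, so the left side of (12) is $M_i/[n]$, while its $R^*$ is at least $|M_i|/[n]$.

Consequently $\operatorname{Re}M_i^{1/4}\ge|M_i|^{1/4}/\sqrt2$ is a positive harmonic function on $\Omega$. Fatou's lemma gives $\int|M_i|^{1/4}d\mathfrak m\lesssim1$, and hence $\int_I\log|v_n|\,d\mathfrak m\ge-C$. Insert this in (13), apply Jensen's inequality, and use the bounded density of $\mathfrak m$. ∎

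**Definition 2.** *A random sequence of positive step sizes is $\Gamma$-balanced if it is independent of the client selections and $\max_t\eta_t\le\Gamma\min_t\eta_t$ almost surely.*

The joint law is otherwise arbitrary. It may depend on $K,N,L,\mu$ and $T$, but not on $f$. Schedule (1) is $7$-balanced.

**Theorem 2.** *For every $\Gamma\ge1$ there is $c_\Gamma>0$ such that the following holds. Fix $\kappa=L/\mu\ge8$, a rational $p\in(0,1]$, and*
$$1\le T\le c_\Gamma\,\frac{\min\{1/p,\kappa\}+\kappa\sqrt p}{\log\kappa}.$$
*Let $K$ be sufficiently large, with $N=pK$ an integer. For every $\Gamma$-balanced schedule there are an $L$-smooth, $\mu$-strongly convex $f$ and a point $w^0\ne w^*$ such that Algorithm 1, with $f_k=f$, $\sigma=0$ and $g_k^{-1}=\nabla f(w^0)$, satisfies*
$$\mathbb Ef(w^T)-f^*\ge\tfrac1{12}\big(f(w^0)-f^*\big).$$

*Proof.* Rescale so that $L=1$. In this proof $\eta=\min_t\eta_t$, $s_t=\eta_t/\eta\in[1,\Gamma]$ and $\alpha=p\eta$. Put $\chi=1$ if $T\le1/p$, and $\chi=\sqrt p$ otherwise. For small $c_\Gamma$, the hypothesis gives $T\le2c_\Gamma\chi\kappa/\log\kappa\le\kappa$. Let $C_\Gamma$ be a large constant, fixed below before $c_\Gamma$. One of the following three cases has probability at least $\frac13$.

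*Case A: $\eta\chi\le C_\Gamma\log\kappa$.* Take $f(w)=\mu w^2/2$ and $w^0=1$. While the iterates lie in $[0,1]$, we have $0\le g^t\le\mu$. For small $c_\Gamma$ we have $\Gamma\eta\mu T\le\frac12$, so $w^T\ge\frac12$. This gives the claim.

*Case B: $\alpha\ge4$.* Take $f(w)=w^2/2$ and $w^0=1$. Given the schedule, the means of the iterates obey (2) with $\zeta=0$. For these means, $|w^1|\ge3$. If $|w^t|\ge|w^{t-1}|$, then $|v^{t-1}|\le2|w^t|$, so $|v^t|\ge2|w^t|$ and $|w^{t+1}|\ge|w^t|$. Jensen's inequality gives the claim.

*Case C: $\eta\chi>C_\Gamma\log\kappa$ and $\alpha<4$.* For large $C_\Gamma$ this forces $p\le\frac12$. We proceed in four steps.

*Step 1: the function.* Let $\Lambda=C_1\log\kappa$ and $d=\lceil C_2\kappa^4\rceil$, where $C_1$ and then $C_2$ are large absolute constants. Put $D(x)=\sum_{i=1}^d(1-\cos x_i)$. Let $\mathcal R$ be the smooth, periodic, centered Gaussian field on $\mathbb R^d$ with covariance $e^{-D(x-y)}/d$, independent of everything else. This kernel is positive definite because $\cos(x_i-y_i)$ is.

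Derivatives of $\mathcal R$ of order at most three along unit vectors have variance $O(1/d)$. So the process $\langle u,\nabla^2\mathcal R(x)u\rangle$, indexed by $x\in[0,2\pi]^d$ and unit vectors $u$, has canonical metric at most $Cd^{-1/2}\min\{1,\|x-x'\|+\|u-u'\|\}$. Dudley's entropy bound [21] gives
$$\mathbb E\sup_x\|\nabla^2\mathcal R(x)\|\lesssim\int_0^1\sqrt{\log(C\sqrt d/\tau)}\,d\tau\lesssim\sqrt{\log d}.$$
Hence, for some $B$ with $10\le B\lesssim\sqrt{\log\kappa}$, with probability at least $0.98$,
$$\sup_x\|\nabla^2\mathcal R(x)\|\le B,\qquad 0<\|\nabla\mathcal R(0)\|\le10. \tag{14}$$
Let $A$ be diagonal, with entries $\lambda_1,\dots,\lambda_d$ equally spaced in $I$. Take
$$f(w)=\tfrac12\langle w,Aw\rangle+\mathcal R(w)/(8B),\qquad w^0=0 .$$
Under (14), the eigenvalues of $\nabla^2f$ lie in $[\frac18,\frac78]$. Also $\|w^*\|\le1$ and $f(0)-f^*\le\frac12$.

*Step 2: the response to the ripple.* Condition on a schedule in Case C and on the selections. Put $\xi^r=\nabla\mathcal R(w^r)$. We have $g^t=\sum_r\pi_{t,r}\nabla f(w^r)$, where $\pi_{t,r}$ is the fraction of cached gradients computed at $w^r$. Hence
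$$w^t=\sum_{r<t}M_{t,r}(A)\,\xi^r$$
for polynomials $M_{t,r}$ of degree less than $T$ that do not depend on $\mathcal R$. Set $M_{t,r}=0$ for $r\ge t$, and $\Sigma_{s,t}=\sum_r(M_{t,r}-M_{s,r})^2$ for $0\le s<t\le T$.

First replace the $\pi_{t,r}$ by their means, which yields (2) with $\zeta=0$. Then $M_{r+j,r}=-c_ry_j/(8B)$, where $c_0=\eta$, $c_r=\alpha$ for $r\ge1$, and $y_j$ solves (11) with
$$l_j=s_{r+j}\beta^j,\qquad m_j=\alpha\beta^{-j}.$$
For $j\le1/p$ we have $\beta^j\ge\frac14$. So Lemma 3 applies, with $h=\sqrt\alpha$ and constant $4\Gamma$, whenever $t-r\le1/p$. If $t\le1/p$, use the single term $r=0$. Otherwise use the last $\lfloor1/p\rfloor$ values of $r<t$. In both cases,
$$\int_I\Sigma_{s,t}\ge c'_\Gamma(\eta\chi)^2/B^2 .$$

As $K\to\infty$, the finitely many $\pi_{t,r}$ converge in probability to their means. The coefficients of $\Sigma_{s,t}$ are polynomials in the $\pi_{t,r}$ and the steps, and the steps are at most $4\Gamma/p$. So for large $K$, with probability at least $0.99$ over the selections, all these bounds hold with $c'_\Gamma/2$, uniformly over schedules in Case C. Choosing $C_\Gamma$ large, we obtain
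$$\int_I\Sigma_{s,t}\ge S_0:=4\Lambda/c_0, \tag{15}$$
where $c_0$ is the absolute constant in the next step.

*Step 3: independent ripples would separate the iterates.* Suppose for now that the $\xi^r$ are independent with law $\mathcal N(0,(1+\epsilon)\mathrm{Id}/d)$, where $\epsilon=2\kappa e^{-\Lambda/2}\le\frac12$. The coordinates $x_i$ of $w^t-w^s$ are then independent Gaussians with variances $\sigma_i^2=(1+\epsilon)\Sigma_{s,t}(\lambda_i)/d$.

Markov's inequality for polynomials gives $\sup_I|\Sigma_{s,t}'|\lesssim\kappa^2\sup_I\Sigma_{s,t}$, and hence $\sup_I\Sigma_{s,t}\lesssim\kappa^2\int_I\Sigma_{s,t}$. Comparing the Riemann sum with the integral, for large $C_2$ we get
$$\sum_i\sigma_i^2\ge\int_I\Sigma_{s,t}\ge S_0,\qquad \max_i\sigma_i^2\lesssim\frac{\kappa^2}d\sum_i\sigma_i^2 .$$
The numbers $a_i=S_0\sigma_i^2/\sum_j\sigma_j^2$ therefore sum to $S_0$ and satisfy $a_i\le\min\{\sigma_i^2,1\}$.

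When $a_i>0$, the density of $x_i$ modulo $2\pi$ is $O(a_i^{-1/2})$. So $1-\cos x_i\ge c_0a_i$ with probability at least $\frac12$, for an absolute $c_0>0$. Hoeffding's inequality for the indicators of these events, weighted by $a_i$, gives an absolute $c_1>0$ with
$$\mathbb P\big(D(w^t-w^s)<\Lambda\big)\le e^{-c_1d/\kappa^2}. \tag{16}$$

*Step 4: separated iterates see nearly independent ripples.* Return to the true field. Let $E_t$ be the event that $D(w^i-w^j)\ge\Lambda$ for all $i<j\le t$. For fixed points with $x-y=\Delta$,
$$d\cdot\operatorname{Cov}\big(\nabla\mathcal R(x),\nabla\mathcal R(y)\big)=e^{-D(\Delta)}\big(\operatorname{diag}(\cos\Delta)-\sin\Delta\,\sin\Delta^{\top}\big).$$
This is the identity when $\Delta=0$, and its norm is always at most $(1+2D)e^{-D}\le2e^{-D/2}$. So the joint covariance of the gradients at up to $\kappa$ separated points has eigenvalues in $[(1-\epsilon)/d,(1+\epsilon)/d]$.

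Each $w^j$ is a function of $\xi^0,\dots,\xi^{j-1}$. The conditional law of $\xi^j$ given these is therefore the same as if $w^0,\dots,w^j$ had been fixed in advance. This way of following an algorithm on a Gaussian field is also used in [22]. By the chain rule, on $E_{t-1}$ the density of $(\xi^0,\dots,\xi^{t-1})$ is the Gaussian density with the covariance of the visited points. It is at most
$$\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^{d\kappa/2}\le e^{2\epsilon d\kappa}$$
times the product density of Step 3. Choose $C_1$ so that $2\epsilon\kappa\le c_1/(2\kappa^2)$ and $\Lambda\ge8$. By (16), for large $C_2$,
$$\mathbb P(E_T^c)=\sum_{t=1}^T\mathbb P(E_{t-1}\setminus E_t)\le\kappa^2e^{-c_1d/(2\kappa^2)}\le0.01 .$$

On $E_T$ we have $\|w^T\|^2\ge2D(w^T)\ge16$. Under (14), this gives $f(w^T)-f^*\ge\frac9{16}>f(0)-f^*$. Case C, (14), (15) and $E_T$ occur together with probability at least $0.96/3$. By Fubini's theorem, some fixed realization of $\mathcal R$ satisfying (14) has $f(w^T)>f(w^0)$ with at least this probability. ∎

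Theorems 1 and 2 together give the following picture.

(*i*) For large populations, exact gradients and $p\ge1/\kappa$, the best worst-case number of rounds for a small constant-factor reduction of the error, over balanced schedules with fixed $\Gamma\ge7$, is
$$\tilde\Theta\big(K/N+\kappa\sqrt{N/K}\big).$$
The initialization in Theorem 2 makes $\Phi/\phi_0$ polynomial in $\kappa$, so it costs only a logarithm in (10).

(*ii*) This expression is minimized at $N/K\asymp\kappa^{-2/3}$. Beyond that point, more clients weaken the momentum and slow convergence. More clients still help when the statistical term of (10) dominates, which is consistent with the $O(1/\sqrt T)$ regime studied in [5].

(*iii*) Omitting the limit $K\to\infty$ in Step 2 proves the same lower bound for the heavy-ball recursion $g^t=\beta g^{t-1}+(1-\beta)\nabla f(w^t)$. No choice of $\beta$ and no balanced random learning rate achieves an exponent below $2/3$.

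## 4. Conclusion

We have shown that the momentum created by reusing stale gradients accelerates Federated SGD on smooth strongly convex problems with convex clients, once the step sizes are suitably randomized. For large populations and balanced schedules, the round complexity is determined up to logarithms, and its best value is $\kappa^{2/3}$. Methods with explicit momentum, which reach $\sqrt\kappa$ with large batches [12], thus keep a provable advantage. The lower bound does not cover small populations, where the term $\kappa/N$ is active, or schedules with steps of very different sizes. Those cases, and nonconvex objectives, are not settled here.
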